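# What Does It Cost to Choose the Shared Factor? Sharp Sample and Communication Laws for Least-Squares Federated LoRA

Claude

*Autonomous unpublished manuscript*

## Abstract

In personalized federated low-rank adaptation (LoRA), clients share either the input factor $A$ or the output factor $B$. Under a least-squares surrogate, the better side is the one with the smaller projection residual. We determine how well any rule can choose this side before training.

Fix the number of clients $N\ge2$ and the rank, assume bounded fourth moments and input covariances with spectra in $[1,\kappa]$, and let the input dimension $d$ grow. Put $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and $k=\lfloor1/(1-\beta)\rfloor$, where $0<\beta<1$ and $1/(1-\beta)$ is not an integer. Up to absolute constants, the limiting minimax regret of the choice is $q^{k-1}$ with $d^\beta$ samples per client, and $q^k$ with $d^\beta$ bits of interactive communication. If the covariances are known, the threshold for vanishing regret is $\sqrt d$ labeled samples, up to a logarithmic factor and with no bound on $\kappa$.

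The communication law rests on a result of independent interest. For fixed $L\ge1$, estimating $\langle v,U_L\cdots U_1u\rangle$ to constant accuracy takes $\widetilde\Theta(d^{L/(L+1)})$ bits when two parties alternately hold the unit vectors and orthogonal matrices.

## I. Introduction

LoRA fine-tunes a frozen layer through a product $BA$ of two thin matrices [1]. In federated learning, a common way to personalize is to aggregate one factor and leave the other with each client [3]. Xu et al. [4] observed that neither assignment is always better. In a least-squares surrogate, they expressed the errors of Share-A/Local-B and Share-B/Local-A as projection residuals $\mathcal E_A$ and $\mathcal E_B$.

Both residuals depend on the adaptations that training is supposed to find. Xu et al. therefore select the side with RSS, a score computed from unlabeled representations, and they note that it does not estimate either residual. This leaves the underlying question open. *Can the better side be identified with less data or communication than training requires, and how does input skew change the cost?*

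We answer this question in their surrogate, for a fixed number of clients, a fixed rank and bounded fourth moments. Learning a useful input factor requires order $d$ samples or bits in the worst case. Choosing the side is cheaper, and its accuracy improves in steps. With a budget $d^\beta$, the order of the regret gains one power of

$$q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$$

each time $\beta$ crosses $1/2,\,2/3,\,3/4,\dots$, and is constant in between. Here $\kappa$ bounds how far the client covariances can be from a known reference.

Our contributions are the following.

- We determine the minimax regret of side selection from $d^\beta$ samples per client, for all $\beta$ between the jumps. The constants are independent of $\kappa$, the rank and the number of clients (Theorem 1).
- We prove the corresponding law for $d^\beta$ bits, allowing any number of rounds and unlimited local data (Theorem 2).
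- We show that known covariances remove the dependence on skew, leaving a threshold near $\sqrt d$ labels. Every label-free rule, including RSS, has constant worst-case regret (Theorem 3).
- We obtain sharp laws for two older problems: estimating explained variance with unknown covariance, and estimating a bilinear form of a distributed matrix product (Corollaries 1 and 2).

## II. Related Work

### A. Factor Sharing in Federated LoRA

FFA-LoRA freezes $A$ and aggregates $B$ [2], while FedSA-LoRA trains both factors and aggregates $A$ [3]. FedAS-LoRA selects the side with RSS [4]. FedSAIL shares a subspace of input-weighted updates after local warm-up [5]. To our knowledge, the sample and communication costs of selecting the side have not been studied.

### B. Estimating a Fit Without Learning It

With known covariance, the explained variance of a linear regression can be estimated from order $\sqrt d$ samples [6], [7]. The closest work to our sample law is by Kong and Valiant [7]. For unknown, well-conditioned covariance, they give upper and lower bounds of the form $d^{1-1/\Theta(\log(1/\varepsilon))}$ for accuracy $\varepsilon$.

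Our sample estimator uses their combination of polynomial approximation and unbiased moment products. We extend it to the nonconvex residual $\mathcal E_A$, which involves several noncommuting covariances. Our lower bound locates every jump and gives the dependence on $\kappa$ up to absolute constants.

### C. Communication Complexity of Matrix Products

Inner products can be estimated with dimension-free communication [8]. For the vector-in-subspace problem, which involves one matrix, Raz gave an $O(\sqrt d)$ protocol [9], and Klartag and Regev proved an $\Omega(d^{1/3})$ lower bound [10]. An $\Omega(\sqrt d)$ bound is known for the trace of four alternately held unitary matrices [11]. Exponents $1-1/k$ also arise in query complexity [12], [13].

Our proof adapts two ideas. One is the correlation shift of Hadar et al. [14]. The other is the martingale analysis of "cleaned" protocols, which Girish et al. [15] developed for the first two Fourier levels of XOR functions.

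## III. Preliminaries and Motivation

### A. The Side-Selection Problem

Client $i\in\{1,\dots,N\}$ has a distribution of pairs $(x,y)\in\mathbb R^d\times\mathbb R^{d_{\rm out}}$, where $y$ is the target minus the output of the frozen layer. Write

$$\Sigma_i=\mathbb E_i[xx^\top],\quad C_i=\mathbb E_i[yx^\top],\quad \Delta_i=C_i\Sigma_i^{-1},\quad Y_i=\Delta_i\Sigma_i^{1/2}.$$

Thus $\Delta_i$ is the best linear adaptation. We do not assume that $y$ is linear in $x$. The rank-$r$ residuals of [4] are

$$\mathcal E_A=\min_{A,\{B_i\}}\frac1N\sum_i\|(\Delta_i-B_iA)\Sigma_i^{1/2}\|_F^2,\qquad
\mathcal E_B=\min_{B,\{A_i\}}\frac1N\sum_i\|(\Delta_i-BA_i)\Sigma_i^{1/2}\|_F^2 .$$

**Assumption 1 (Moments).** For a constant $K\ge3$, every client has $\Sigma_i\succ0$, $\mathbb E\|y\|^2\le1$, $\mathbb E\|y\|^4\le K$, and $\mathbb E\langle w,x\rangle^4\le K(w^\top\Sigma_iw)^2$ for all $w$.

**Assumption 2 (Bounded Input Skew).** Every client has $I\preceq\Sigma_i\preceq\kappa I$.

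The identity can be replaced by any known reference covariance, since a common change of input coordinates preserves both residuals. As $Y_iY_i^\top\preceq\mathbb E_i[yy^\top]$, we have $\|Y_i\|_F\le1$, so both residuals lie in $[0,1]$.

A selector outputs $Q\in\{A,B\}$ and incurs the **regret** $\mathcal E_Q-\min\{\mathcal E_A,\mathcal E_B\}$. We study the smallest worst-case expected regret in three models.

- **Samples, $\mathcal R_{\rm samp}(n)$.** The selector sees $n$ independent pairs from each client. Both assumptions hold.
- **Bits, $\mathcal R_{\rm bit}(b)$.** Each client knows its own $(\Delta_i,\Sigma_i)$. Using public randomness, the clients interactively broadcast at most $b$ bits in total, and the server decides from the transcript. Both assumptions hold.
- **Known covariances, $\mathcal R_{\rm cov}(n)$.** The selector sees every $\Sigma_i$ and $n$ pairs per client. Only Assumption 1 is imposed.

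Throughout, $N\ge2$, $r\ge1$, $\kappa\ge1$ and $K$ are fixed and known, and $d\to\infty$. The output dimension $d_{\rm out}\ge2r$ may vary arbitrarily with $d$. We use $0^0=1$.

### B. Observation: Training Needs a Linear Budget

The following standard fact gives the point of comparison.

**Proposition 1.** *Let all clients have $x\sim\mathcal N(0,I)$ and $y=\langle\theta,x\rangle e_1$, with a common $\theta$ uniform on the unit sphere. Then $\mathcal E_A=0$. However, any factor $A$ computed from $o(d)$ samples per client, or from a transcript of $o(d)$ bits, leaves expected residual $1-o(1)$, even with optimal $B_i$.*

### C. Polynomial Approximation of the Two Residuals

Let $V_Q=\frac1N\sum_i\|Y_i\|_F^2-\mathcal E_Q$ be the energy explained by side $Q$. The better side has the larger $V_Q$. Call $\mathbf B=(B_1,\dots,B_N)$ *normalized* if $\frac1N\sum_iB_i^\top B_i=I_r$, and define

$$G_{\mathbf B}=\frac1N\sum_iB_i^\top C_i,\qquad H_{\mathbf B}(A)=\frac1N\sum_iB_i^\top B_iA\Sigma_i .$$

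Let $\operatorname{top}_r$ denote the sum of the $r$ largest eigenvalues.

**Lemma 1.** *With the maximum over normalized $\mathbf B$,*

$$V_A=\max_{\mathbf B}\langle G_{\mathbf B},H_{\mathbf B}^{-1}G_{\mathbf B}\rangle,\qquad V_B=\operatorname{top}_r\Big(\frac1N\sum_iC_i\Sigma_i^{-1}C_i^\top\Big).\tag{1}$$

*Under Assumptions 1 and 2, for every $L\ge1$ there is a polynomial $p_L$ of degree at most $L-1$, depending only on $\kappa$ and $L$, such that replacing $H_{\mathbf B}^{-1}$ by $p_L(H_{\mathbf B})$ and $\Sigma_i^{-1}$ by $p_L(\Sigma_i)$ changes each quantity in (1) by at most $2q^L$.*

Proposition 1 and Lemma 1 are proved in Appendix A.

## IV. Method

### A. Moment-Based Sharing-Side Selection

The polynomial versions of (1) depend on the clients only through the moments

$$M_{\mathbf i}=C_{i_0}\Sigma_{i_1}\cdots\Sigma_{i_j}C_{i_{j+1}}^\top,\qquad 0\le j\le L-1.\tag{2}$$

Indeed, with $D_i=B_i^\top B_i$,

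$$\langle G_{\mathbf B},H_{\mathbf B}^jG_{\mathbf B}\rangle=N^{-j-2}\sum_{\mathbf i}\big\langle B_{i_0}D_{i_1}\cdots D_{i_j}B_{i_{j+1}}^\top,\;M_{\mathbf i}\big\rangle.\tag{3}$$

The selector of order $L$ has three steps.

1. Estimate the moments (2). With samples, multiply empirical matrices from independent batches. With bits, pass an unbiased quantized vector from client to client.
2. Insert the estimates into the polynomial versions of (1), symmetrizing the matrix inside $\operatorname{top}_r$.
3. Share the side with the larger value.

No input factor is ever formed. The number of moments and the Frobenius norms of their coefficients in (3) are bounded independently of the dimensions. Hence, if every moment is estimated with Frobenius error $o_P(1)$, the expected regret is at most

$$4q^L+o(1).\tag{4}$$

### B. Minimax Analysis

In Theorems 1 and 2, $0<\beta<1$, the number $1/(1-\beta)$ is not an integer, and $k=\lfloor1/(1-\beta)\rfloor$.

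**Theorem 1 (Samples).** *Under Assumptions 1 and 2,*

$$\frac{q^{k-1}}{1500}-o(1)\;\le\;\mathcal R_{\rm samp}(\lfloor d^\beta\rfloor)\;\le\;4q^{k-1}+o(1).$$

**Theorem 2 (Communication).** *Under Assumptions 1 and 2,*

$$\frac{q^{k}}{1500}-o(1)\;\le\;\mathcal R_{\rm bit}(\lfloor d^\beta\rfloor)\;\le\;4q^{k}+o(1).$$

The first steps of the two laws are as follows.

| Budget exponent $\beta$ | $(0,\frac12)$ | $(\frac12,\frac23)$ | $(\frac23,\frac34)$ | $(\frac34,\frac45)$ |
|---|---|---|---|---|
| Order of regret from samples | $1$ | $q$ | $q^2$ | $q^3$ |
| Order of regret from bits | $q$ | $q^2$ | $q^3$ | $q^4$ |

For $\kappa\ge2$ we have $\log(1/q)=\Theta(\kappa^{-1/2})$. A sufficiently small fixed regret $\varepsilon$ therefore costs

$$d^{\,1-1/\Theta(\sqrt\kappa\,\log(1/\varepsilon))}$$

samples or bits. Selection is polynomially cheaper than training for each fixed skew, but the saving in the exponent vanishes as the skew grows.

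**Theorem 3 (Known Covariances).** *Under Assumption 1 alone, $\mathcal R_{\rm cov}(n)\to0$ if $n/(\sqrt d\log d)\to\infty$. If $n=o(\sqrt d)$, then $\mathcal R_{\rm cov}(n)\ge1/1500-o(1)$, even when all inputs are known to be standard Gaussian.*

Taking $n=0$ shows that no function of the input distributions, such as RSS, has vanishing worst-case regret. This does not contradict its success on particular benchmarks.

The upper bounds are proved in Appendix B and the lower bounds in Appendices C and D. All lower bounds use Gaussian inputs and noiseless linear labels. They hide a chain of $L$ orthogonal matrices in the covariances, with alternate links held by different clients. The better side is determined by the correlation between the two ends of the chain, which affects $\mathcal E_A$ at order $q^L$.

### C. Consequences Beyond Factor Sharing

**Corollary 1.** *For one client with scalar output satisfying Assumptions 1 and 2, and $\beta,k$ as above, the minimax expected absolute error in estimating the explained variance $C\Sigma^{-1}C^\top$ from $\lfloor d^\beta\rfloor$ samples lies between $q^{k-1}/1500-o(1)$ and $2q^{k-1}+o(1)$.*

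**Corollary 2.** *Fix $L\ge1$. Let two parties alternately hold $u,U_1,\dots,U_L,v$, where $u,v\in\mathbb R^m$ are unit vectors and the $U_j$ are orthogonal. The public-coin communication complexity of estimating $\langle v,U_L\cdots U_1u\rangle$ within $1/6$, with probability $2/3$, is $m^{L/(L+1)}$ up to powers of $\log m$.*

For $L=1$, this raises the exponent $1/3$ that follows from [10] to the optimal $1/2$. Our bound concerns additive estimation and does not cover the exact promise problem of [9], [10].

## V. Conclusion

We determined, up to absolute constants and away from the jump points, how accurately the shared LoRA factor can be chosen from $d^\beta$ samples or bits. Both laws are governed by the same function of the input skew. The results concern the single-layer least-squares surrogate with a fixed number of clients and a fixed rank. The $o(1)$ terms depend on the fixed parameters, and we make no claim about running time or performance on trained language models. The case of many clients remains open.

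## Appendix A. Proofs of Proposition 1 and Lemma 1

**Proposition 1.** The residual is $1-\|\Pi_A\theta\|^2$, where $\Pi_A$ projects onto the row space of $A$. Given the samples, the component of $\theta$ orthogonal to all inputs has a uniform direction. Hence $\mathbb E\|\Pi_A\theta\|^2\le Nn/d+r/(d-Nn)$.

For fixed public randomness, a $b$-bit protocol has at most $2^b$ outputs. Each fixed output satisfies $\Pr(\|\Pi_A\theta\|^2>C(r+h)/d)\le e^{-h}$. A union bound gives $\mathbb E\|\Pi_A\theta\|^2=O((r+b)/d)$. ∎

**Lemma 1.** For given $\mathbf B$, the attainable stacked products $(B_iA)_i$ depend only on the column space of the stacked $B_i$. Enlarging this space to dimension $r$ cannot hurt, so we may take $\mathbf B$ normalized. The explained energy is $2\langle G_{\mathbf B},A\rangle-\langle A,H_{\mathbf B}A\rangle$, and maximizing over $A$ gives the first formula. The second is the Eckart–Young theorem for $[Y_1\ \cdots\ Y_N]$.

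The operator $H_{\mathbf B}=\frac1N\sum_iB_i^\top B_i\otimes\Sigma_i$ has spectrum in $[1,\kappa]$. For $\kappa>1$, define $p_L$ through the Chebyshev polynomial $T_L$ by

$$1-zp_L(z)=T_L\Big(\frac{\kappa+1-2z}{\kappa-1}\Big)\Big/\,T_L\Big(\frac{\kappa+1}{\kappa-1}\Big).$$

The denominator is $(q^L+q^{-L})/2$, so $|z^{-1}-p_L(z)|\le2q^Lz^{-1}$ on $[1,\kappa]$. For $\kappa=1$ take $p_L=1$. Thus each quadratic form in the first formula changes by at most $2q^LV_A$. In the second, the trace against any rank-$r$ projector changes by at most $2q^LV_B$. Finally, $V_A,V_B\le1$. ∎

## Appendix B. Proofs of the Upper Bounds

All estimates below are uniform over the admissible client distributions.

### B.1. Theorem 1

There is nothing to prove for $k=1$. Otherwise take $L=k-1$ and split each client's data into $k$ batches of size $n_0=\lfloor n/k\rfloor$. A moment (2) has $j+2\le k$ factors. Replace each by its empirical version on a different batch.

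Write the estimate as $\widehat CZ_j$, where $Z_0$ is the transposed empirical cross-moment at the right end and $Z_l=\widehat\Sigma^{(l)}Z_{l-1}$. Since $\|C_i\|_F^2\le\kappa$, we have $\|\mathbb EZ_l\|_F=O(1)$. Put

$$\omega_l=\big\|\mathbb E(Z_l-\mathbb EZ_l)(Z_l-\mathbb EZ_l)^\top\big\|_{\rm op},$$

so that $\mathbb E\|Z_l\|_F^2\le O(1)+d\omega_l$. For a unit vector $w$ and a fixed matrix $Z$, Cauchy–Schwarz gives

$$\mathbb E[\|y\|^2\langle w,x\rangle^2]\le K\kappa,\qquad \mathbb E[\langle w,x\rangle^2\|Z^\top x\|^2]\le K\kappa^2\|Z\|_F^2 .$$

The first inequality gives $\omega_0\le K\kappa/n_0$. The two terms in

$$Z_l-\mathbb EZ_l=\Sigma^{(l)}(Z_{l-1}-\mathbb EZ_{l-1})+(\widehat\Sigma^{(l)}-\Sigma^{(l)})Z_{l-1}$$

are uncorrelated, so $\omega_l\le\kappa^2\omega_{l-1}+K\kappa^2\,\mathbb E\|Z_{l-1}\|_F^2/n_0$. As $n\le d$, induction gives $\omega_l=O(d^l/n^{l+1})$. The same decomposition for the last factor yields

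$$\mathbb E\|\widehat CZ_j-M_{\mathbf i}\|_F^2\le\kappa\omega_j+\frac{K\kappa}{n_0}\mathbb E\|Z_j\|_F^2=O\Big(\frac1n+\frac{d^{j+1}}{n^{j+2}}\Big).\tag{5}$$

This tends to zero because $j+2\le k<1/(1-\beta)$. Now apply (4). ∎

### B.2. Reducing the Output Dimension

Minimizing over the $B_i$ gives $V_A=\max_A\frac1N\sum_i\|Y_i\Pi_{i,A}\|_F^2$, where $\Pi_{i,A}$ projects onto the row space of $A\Sigma_i^{1/2}$ [4, Theorem 1].

Suppose $Q_i$ has $s\ge r$ orthonormal columns and $\|(I-Q_iQ_i^\top)Y_i\|_{\rm op}^2\le\eta$. Since $\Pi_{i,A}$ has rank at most $r$, replacing each $Y_i$ by $Q_i^\top Y_i$ decreases $V_A$ by at most $r\eta$.

If $Q_i$ contains the top $s$ left singular vectors of $Y_i$, we may take $\eta=1/s$. In that case, truncating each $Y_iY_i^\top$ to its top $s$ eigenvalues also decreases $V_B$ by at most $r/s$. When $d_{\rm out}\le s$, no reduction is needed.

### B.3. Theorem 2

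Fix $s$, let each client truncate as above, and take $L=k$. For $V_A$ we now need a bounded number of scalars

$$\langle c',\Sigma^{(j)}\cdots\Sigma^{(1)}c\rangle,\qquad j\le k-1,\quad\|c\|,\|c'\|\le\sqrt\kappa,\tag{6}$$

where each vector and matrix is known to one client.

For $V_B$, write the truncation of $Y_iY_i^\top$ as $F_iF_i^\top$, where $F_i$ has $s$ columns. The nonzero eigenvalues of $\sum_iF_iF_i^\top$ are those of the Gram matrix $(F_i^\top F_{i'})_{i,i'}$. Its entries have the form (6) with $j=0$. We can therefore spend $b_0=\Theta(b)$ bits on each transmission.

To transmit $z$ with $\|z\|\le R$, use fresh public standard Gaussian vectors $\zeta_1,\dots,\zeta_{b_0}$. Send independent signs $\epsilon_h$ with conditional means $(\|z\|/R)\operatorname{sign}\langle\zeta_h,z\rangle$. The receiver forms

$$\widehat z=\frac{R\sqrt{\pi/2}}{b_0}\sum_h\epsilon_h\zeta_h .$$

In any dimension,

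$$\mathbb E\widehat z=z,\qquad\operatorname{Var}\langle w,\widehat z\rangle\le\frac{\pi R^2\|w\|^2}{2b_0}.\tag{7}$$

Transmit $z_0=c$, and then $z_l=\Sigma^{(l)}\widehat z_{l-1}$ for $1\le l\le j$, using the bounds $R_l=\sqrt\kappa\,(\kappa\sqrt{d/b_0}\,\log d)^l$. By (7) and Markov's inequality, all the bounds hold with probability $1-O(\log^{-2}d)$. If one fails, the sender uses arbitrary signs. The holder of $c'$ announces $\langle c',\widehat z_j\rangle$, clipped to $[-d,d]$ and rounded to precision $1/d$, using $O(\log d)$ bits.

Before rounding, the error telescopes to

$$\sum_{l=0}^j\big\langle\Sigma^{(l+1)}\cdots\Sigma^{(j)}c',\;\widehat z_l-z_l\big\rangle .$$

The left-hand vectors are deterministic and bounded. By (7), the error is $O_P\big((d^j/b^{j+1})^{1/2}\log^jd\big)$. This vanishes because $j+1\le k<1/(1-\beta)$. The regret is thus at most $4q^k+r/s+o(1)$, and $s$ is arbitrary. ∎

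### B.4. Theorem 3

Whiten each client's inputs with its known covariance, so that $Y_i=\mathbb E_i[y\tilde x^\top]$ for $\tilde x=\Sigma_i^{-1/2}x$. The case $j=0$ of (5), which does not need $n\le d$, estimates each $Y_iY_i^\top$ consistently. This estimates $V_B$.

For $V_A$, fix $s$. Use half of the sample to estimate $\mathbb E_i[yy^\top]$ with Frobenius error $O_P(n^{-1/2})$, and let $Q_i$ contain the top $s$ empirical eigenvectors. Since $Y_iY_i^\top\preceq\mathbb E_i[yy^\top]$, Appendix B.2 applies with $\eta=1/s+o_P(1)$. We may therefore assume that the outputs have dimension $s$.

Stack the $Y_i$ into $\vartheta\in\mathbb R^{D}$, where $D=Nsd$. Then $V_A=\frac1N\max_{\mathbf B}\vartheta^\top P_{\mathbf B}\vartheta$, where $P_{\mathbf B}$ projects onto the $rd$-dimensional space $\{(B_iA\Sigma_i^{1/2})_i:A\in\mathbb R^{r\times d}\}$. By Cramer's rule, the entries of $P_{\mathbf B}$ are ratios of polynomials of degree at most $2rd$ in $Nsr$ variables, with a positive common denominator.

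We use Warren's bound in the form of [16]: $M\ge p$ polynomials of degree at most $h$ in $p$ variables realize at most $(ChM/p)^p$ sign patterns in $\{-,0,+\}^M$. Compare each entry of $P_{\mathbf B}$ with a grid of step $D^{-2}$ in $[-1,1]$, and keep one projector for each pattern. This gives a $1/D$-net in Frobenius norm of size $d^{O(Nsr)}$, whatever the covariances are.

Let $\widehat\vartheta,\widehat\vartheta'$ be empirical means from independent batches of size $n_0$. Assumption 1 gives $\mathbb E(y^\top T\tilde x)^2\le K\|T\|_F^2$ for every matrix $T$, so their covariances are at most $(K/n_0)I$. Hence $\widehat\vartheta^\top P\widehat\vartheta'$ is unbiased for $\vartheta^\top P\vartheta$, with variance at most $2NK/n_0+K^2rd/n_0^2$.

Take the median of $\Theta(\log d)$ independent repetitions, with $n_0=\Theta(n/\log d)$. By Chebyshev's and Hoeffding's inequalities and a union bound, the error is $o_P(1)$ simultaneously over the net. The regret is at most $2r/s+o(1)$, and $s$ is arbitrary. ∎

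## Appendix C. Testing a Hidden Chain

Fix $L\ge0$. Let $U_1,\dots,U_L$ be independent Haar matrices in $O(m)$, and put $W=U_L\cdots U_1$. Under $\mathbb P_\tau$, given these matrices, $(u,v)$ is a jointly Gaussian pair of standard vectors with $\mathbb E[vu^\top]=\tau W$. Number the objects $u,U_1,\dots,U_L,v$ as $0,1,\dots,L+1$.

We consider two classes of tests $\varphi\in\{\pm1\}$. Both may use independent public randomness.

- An **$n$-query test** receives, for each object, $n$ independent standard Gaussian vectors $\zeta$ and the answers $\langle u,\zeta\rangle$, $U_j\zeta$ or $\langle v,\zeta\rangle$.
- A **$b$-bit test** is the output of a $b$-bit protocol in which Alice holds the even objects and Bob holds the odd ones.

For either class, define

$$\Gamma_m=\sup_\varphi\big|\mathbb E_0[\varphi\,\langle v,Wu\rangle]\big|.$$

Under $\mathbb P_0$ all objects are independent. The first lemma reduces every other $\tau$ to this case.

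**Lemma 2.** *For every test in the class and every $|\tau|<1$,*

$$\Big|\frac{\mathrm d}{\mathrm d\tau}\mathbb E_\tau\varphi\Big|\le\frac{1+\Gamma_{m-1}}{1-|\tau|}.$$

*Proof.* Let $z$ be an independent standard Gaussian vector, and set

$$u=\sqrt{|\tau|}\,z+\sqrt{1-|\tau|}\,\tilde u,\qquad v=\operatorname{sign}(\tau)\sqrt{|\tau|}\,Wz+\sqrt{1-|\tau|}\,\tilde v .$$

If $(\tilde u,\tilde v)$ has parameter $\tau'$, then $(u,v)$ has parameter $\tau+(1-|\tau|)\tau'$. Differentiating the Gaussian density at $\tau'=0$ gives

$$(1-|\tau|)\frac{\mathrm d}{\mathrm d\tau}\mathbb E_\tau\varphi=\mathbb E[\varphi\,\langle\tilde v,W\tilde u\rangle],$$

where $\tilde u$ and $\tilde v$ are now independent.

Condition on the path $z_0=z$, $z_j=U_jz_{j-1}$. The matrices remain independent, and $U_j$ restricts to a uniformly random isometry from $z_{j-1}^\perp$ to $z_j^\perp$. In orthonormal bases of these spaces, the restrictions are independent Haar matrices $O_j\in O(m-1)$. Split $\tilde u=(\xi,u^\circ)$ along $z_0$, and $\tilde v=(\xi',v^\circ)$ along $z_L$. Then

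$$\langle\tilde v,W\tilde u\rangle=\xi\xi'+\langle v^\circ,O_L\cdots O_1u^\circ\rangle .$$

The first term contributes at most $\mathbb E|\xi\xi'|\le1$.

For the second term, condition also on $\xi$ and $\xi'$. Each original object is then a fixed function of the corresponding object among $u^\circ,O_1,\dots,O_L,v^\circ$. A Gaussian query to an original object is answered by one projected Gaussian query to the new object. Thus $\varphi$ is a test of the same class in dimension $m-1$, and the second term contributes at most $\Gamma_{m-1}$. ∎

The next lemma extends the cleaning argument of [15] to arbitrary orders. Its factor $b^{-1/2}$ is what makes the communication exponent sharp.

**Lemma 3.** *Let Alice and Bob have independent inputs, which determine centered vectors $X$ and $Y$ with $\|X\|,\|Y\|\le R$, where $R\ge2$. Suppose that for some integers $t,t'\ge1$, all unit $w$ and all $p\ge2$,*

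$$\|\langle w,X\rangle\|_{L^p}\le(3p)^{t/2},\qquad\|\langle w,Y\rangle\|_{L^p}\le(3p)^{t'/2}.$$

*Then the output $\varphi\in\{\pm1\}$ of any protocol with $b\ge1$ bits satisfies*

$$|\mathbb E[\varphi\langle X,Y\rangle]|\le C_{t,t'}\,b^{-1/2}\,(b\log^2R)^{(t+t')/2}.$$

*Proof.* Fix the public randomness. By adding dummy bits, assume that the players alternate and each has $b$ one-bit turns. Let $\mu_X,\mu_Y$ be the conditional means given the current transcript. In any protocol the inputs remain conditionally independent. Hence

$$M=\langle\mu_X,\mu_Y\rangle=\mathbb E[\langle X,Y\rangle\mid\text{transcript}]$$

is a martingale starting at zero.

*Step 1: an extended protocol.* Put $h_0=\lceil2\log_2R\rceil$. Thresholds $\lambda_X,\lambda_Y$ will be chosen below. In each turn, Alice does the following.

1. She sends $\langle X,\mu_Y\rangle$ rounded to an integer.
2. She sends her original bit.
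3. While some unit $w$ has conditional variance $\operatorname{Var}\langle w,X\rangle>\lambda_X$, she sends $\langle w,X\rangle$ rounded to an integer, with $w$ determined by the transcript. She performs at most $h_0b$ such *cleaning steps* over the whole protocol.

Bob acts symmetrically. The extended protocol has length at most some $b'=O(b\log^2R)$ that does not depend on the thresholds. We take $b'\ge\max\{b,h_0\}$.

*Step 2: the conditional means are small.* If a transcript has probability $\pi$, Hölder's inequality with $p=2+\ln(1/\pi)$ gives $\|\mu_X\|\le e\,(3p)^{t/2}$.

Call a prefix *typical* if its probability is at least $2^{-2b'}$. There are at most $2^{b'}$ complete transcripts. Given a typical prefix, the chance of ending in a transcript of probability below $2^{-3b'-h}$ is therefore at most $2^{-h}$. It follows that

$$\mathbb E\big[\|\mu_X^{\rm end}\|^2\mid\text{typical prefix}\big]\le D_X:=C_t\,(b')^t,\tag{8}$$

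where we take $C_t\ge6^t$. Define $D_Y$ similarly, and set $\lambda_X=4D_X/b$ and $\lambda_Y=4D_Y/b$. These thresholds exceed $1$ and the initial variances.

*Step 3: cleaning rarely runs out.* After a cleaning step, $\langle w,X\rangle$ is confined to an interval of length one. The conditional expected squared increment of $\mu_X$ in that step is thus at least $\lambda_X-1/4\ge\lambda_X/2$.

Martingale increments are orthogonal. By (8), the expected number of Alice's cleaning steps after any typical prefix is at most $b/2$. The chance of at least $b$ more steps is then at most $1/2$. Iterate this $h_0$ times, and do the same for Bob. An atypical prefix occurs with probability at most $2^{-b'}$. Hence the event $\mathcal F$ that either player uses all $h_0b$ steps satisfies

$$\Pr(\mathcal F)\le2\cdot2^{-h_0}+2^{-b'}\le3/R^2 .$$

*Step 4: the variance of $M$.* Let $M^*$ be $M$ stopped at the end of the first turn in which a player runs out, or at the end of the protocol if neither does. Consider a turn of Alice that begins before this time. At its start, $\operatorname{Cov}(X)\preceq\lambda_XI$ conditionally on the transcript.

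Let $\mu_Y'$ be Bob's mean during her previous turn, with $\mu_Y'=0$ for her first turn. The value $\langle X,\mu_Y'\rangle$ is already confined to an interval of length one. The mean $\mu_Y$ does not change while Alice speaks. So the conditional variance of the increment of $M$ over the whole turn is at most

$$\operatorname{Var}\langle X,\mu_Y\rangle\le2\operatorname{Var}\langle X,\mu_Y'\rangle+2\operatorname{Var}\langle X,\mu_Y-\mu_Y'\rangle\le\tfrac12+2\lambda_X\|\mu_Y-\mu_Y'\|^2 .$$

Sum over the turns of both players, using orthogonality and (8) for the empty prefix:

$$\mathbb E(M^*)^2\le b+2\lambda_XD_Y+2\lambda_YD_X=O\big((b')^{t+t'}/b\big).$$

Finally, $\varphi$ is determined by the transcript, so

$$|\mathbb E[\varphi\langle X,Y\rangle]|\le\mathbb E|M^{\rm end}|\le\mathbb E|M^*|+R^2\Pr(\mathcal F).\qquad∎$$

**Lemma 4.** *For $n$-query tests with $n<m$, we have $\Gamma_m^2\le n^{L+2}/m^{L+1}$. For $b$-bit tests, as $m\to\infty$,*

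$$\Gamma_m\le C_L\,(b^{L+1}/m^L)^{1/2}(\log m)^{L+2}+o(1).$$

*Proof.* For queries, let $P_j$ project onto the span of the queries to object $j$. Given the data, the objects are independent, with conditional means $P_0u$, $U_jP_j$ and $P_{L+1}v$. Thus

$$\mathbb E_0[\langle v,Wu\rangle\mid\text{data}]=\langle P_{L+1}v,\;U_LP_L\cdots U_1P_1P_0u\rangle .$$

The $P_j$ are independent uniformly random projectors of rank $n$, so this variable has second moment $n(n/m)^{L+1}$. Cauchy–Schwarz proves the first claim.

For bits, let $X$ and $Y$ be the tensor products of Alice's and Bob's objects, with each matrix multiplied by $\sqrt m$. Each summation index of $\langle v,Wu\rangle$ occurs once in each tensor. Hence $\langle X,Y\rangle=m^{L/2}\langle v,Wu\rangle$, and the numbers of factors satisfy $t+t'=L+2$.

We check that each factor $Z$ obeys $\|\langle w,Z\rangle\|_{L^p}\le\sqrt{3p}\,\|w\|$. This is standard for Gaussian vectors. For Haar matrices, take the polar decomposition $G=U|G|$ of a standard Gaussian matrix. Then $\mathbb E[G\mid U]=(\mathbb E\operatorname{tr}|G|/m)\,U$. Since $\mathbb E\operatorname{tr}|G|^2=m^2$ and $\mathbb E\operatorname{tr}|G|^4\le3m^3$, Hölder's inequality shows that this coefficient is at least $\sqrt{m/3}$. Jensen's inequality gives the bound.

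Minkowski's inequality in $L^{p/2}$ extends it to $\|\,\|TZ\|\,\|_{L^p}\le\sqrt{3p}\,\|T\|_F$ for linear maps $T$. Conditioning on one factor at a time gives the moment hypotheses of Lemma 3.

Finally, set a player's tensor to zero if one of that player's vectors has norm greater than $m$. This preserves centering and the moment bounds, and changes $\mathbb E[\varphi\langle X,Y\rangle]$ by $o(1)$. Apply Lemma 3 with $R=m^{L+2}$. ∎

## Appendix D. Proofs of the Lower Bounds and Corollaries

Fix $L\ge0$ with $q^L>0$, since otherwise there is nothing to prove. We first take $N=2$ and $r=1$.

### D.1. Encoding a Chain in Two Clients

Take nodes $-J,\dots,L+J$, each carrying a copy of $\mathbb R^m$. Link $j$ joins nodes $j-1$ and $j$. It carries $U_j$ if $1\le j\le L$, and the identity otherwise. Client 1 owns the even links and objects, and client 2 owns the odd ones.

The matrix $S_i$ has diagonal blocks $\frac{\kappa+1}2I$. For each link $j$ owned by client $i$, its block $(j,j-1)$ is $-\frac{\kappa-1}2$ times the link matrix, and its block $(j-1,j)$ is the transpose. All other blocks vanish. A client's links are disjoint, so $I\preceq S_i\preceq\kappa I$.

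Define profiles $a,a'$ of norm at most one by

$$a_j=\sqrt{1-q^2}\,q^{-j}\ \ (j\le0),\qquad a'_j=\sqrt{1-q^2}\,q^{j-L}\ \ (j\ge L),$$

with all other entries zero. Give the vector $a\otimes u/(3\sqrt m)$ to the owner of $u$, and $a'\otimes v/(3\sqrt m)$ to the owner of $v$. Let $h_i$ be the sum of the vectors given to client $i$.

Rotating the nodes successively turns every link into the identity and $(u,v)$ into $(u,W^\top v)$. After this rotation, $S_1+S_2=T\otimes I$, where $T$ is tridiagonal with diagonal $\kappa+1$ and off-diagonal $-(\kappa-1)/2$.

By the Neumann series, the entries of $T^{-1}$ increase with $J$ to the corresponding entries $q^{|j-l|}/(2\sqrt\kappa)$ for the infinite line. Therefore

$$\gamma:=a^\top T^{-1}a'\ \longrightarrow\ \frac{q^L}{2\sqrt\kappa(1-q^2)}=\frac{(\sqrt\kappa+1)^2}{8\kappa}\,q^L\ge\frac{q^L}8 .$$

Fix $J=J(\kappa,L)$ such that $\gamma\ge q^L/10$.

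Take a second, independent chain, giving $(S_i',h_i')$, and use it with the clients exchanged. Add one common coordinate:

$$\Sigma_1=1\oplus S_1\oplus S_2',\qquad g_1=\big(\sqrt{2/3},\,h_1,\,h_2'\big),$$

$$\Sigma_2=1\oplus S_2\oplus S_1',\qquad g_2=\big(\sqrt{2/3},\,h_2,\,h_1'\big).$$

Client $i$ has $x\sim\mathcal N(0,\Sigma_i)$ and $y=o_i\,g_i^\top\Sigma_i^{-1}x$. The unit vectors $o_1,o_2\in\mathbb R^2$ are deterministic and are chosen below.

### D.2. Computing the Residuals

First suppose that both chains satisfy exactly

$$\|u\|^2=\|v\|^2=m,\qquad\langle v,Wu\rangle=\tau m.\tag{9}$$

Put $\vartheta=(S_1^{-1/2}h_1,\,S_2^{-1/2}h_2)$. For even $L$, the two profile vectors belong to different clients. For odd $L$, they lie in different diagonal blocks of $S_1$. In both cases $\|\vartheta\|^2\le2/9$, and this norm does not depend on $\tau$. Each client has energy

$$\sigma^2:=\mathbb E\|y\|^2=2/3+\|\vartheta\|^2\le8/9.$$

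**The input side.** An optimal $B_i$ has the form $\alpha_io_i$. Optimizing over $A$ gives $V_A=\frac12\max_{\alpha\ne0}F(\alpha)$, where

$$F(\alpha)=(\alpha_1g_1+\alpha_2g_2)^\top(\alpha_1^2\Sigma_1+\alpha_2^2\Sigma_2)^{-1}(\alpha_1g_1+\alpha_2g_2).$$

We claim that the maximum is attained at $(1,1)$.

The first chain contributes the squared norm of the projection of $\vartheta$ onto $\{(\alpha_1S_1^{1/2}z,\alpha_2S_2^{1/2}z):z\}$. So each chain contributes between $0$ and $2/9$. If $\alpha_1\alpha_2\le0$, then $F(\alpha)\le2/3+4/9<4/3\le F(1,1)$.

Otherwise, rescale to $\alpha=(e^t,e^{-t})$. Let $P_t$ be the projector just described, and put $\Psi(t)=\vartheta^\top P_t\vartheta$. Then

$$F=\tfrac23(1+\operatorname{sech}2t)+\Psi(t)+\Psi(-t).$$

With $\Lambda=\operatorname{diag}(I,-I)$, differentiation gives

$$P'=(I-P)\Lambda P+P\Lambda(I-P),\qquad P''=(I-2P)\Lambda P'+P'\Lambda(I-2P).$$

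Hence $\|P'\|_{\rm op}\le1$ and $\|P''\|_{\rm op}\le2$. Using also $\cosh2t\ge1+2t^2$, we obtain

$$\Psi(t)+\Psi(-t)-2\Psi(0)\le\tfrac49\min\{t^2,1\}\le\tfrac23(1-\operatorname{sech}2t).$$

This proves the claim. Consequently,

$$V_A=\tfrac23+(h_1+h_2)^\top(S_1+S_2)^{-1}(h_1+h_2)=V_0+\tfrac29\gamma\tau,$$

where $V_0$ depends only on $\kappa$ and $L$. Taking $\tau=0$ shows that $2/3\le V_0\le\sigma^2$.

**The output side.** By (1), $V_B=\sigma^2(1+|\langle o_1,o_2\rangle|)/2$. Since $V_0/\sigma^2\in[3/4,1]$, we can choose $o_1,o_2$ so that $V_B=V_0$. Then

$$V_A-V_B=\tfrac29\gamma\tau.\tag{10}$$

**General $r$.** Replace $\Sigma_i$ by $I_r\otimes\Sigma_i$ and $\Delta_i$ by $r^{-1/2}I_r\otimes\Delta_i$. This preserves $\sigma^2$ and $V_B$.

It also preserves $V_A$. For normalized $\mathbf B$, the matrices $B_1^\top B_1$ and $B_2^\top B_2$ sum to $2I$. After a common rotation they are diagonal, with entries $\alpha_{1l}^2$ and $\alpha_{2l}^2$, so $H_{\mathbf B}$ acts on each row separately. Row $l$ of $G_{\mathbf B}$ equals

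$$\frac{w_{1l}\otimes g_1+w_{2l}\otimes g_2}{2\sqrt r},\qquad\|w_{il}\|\le|\alpha_{il}|.$$

Its contribution to (1) is at most $\max_\pm F(\alpha_{1l},\pm\alpha_{2l})/(2r)$. The total is at most $F(1,1)/2$, with equality for $B_i=I_r\otimes o_i$.

**General $N$ and $d$.** Use $\lfloor N/2\rfloor$ clients of each type. If $N$ is odd, add one client with standard Gaussian inputs and $y=0$. This multiplies $V_A$ and $V_B$ by $2\lfloor N/2\rfloor/N\ge2/3$. Choose the largest $m$ that fits in dimension $d$, so that $m=\Theta(d)$. Pad the inputs with independent standard Gaussians and the outputs with zeros.

**Random chains.** Draw both chains independently from $\mathbb P_\tau$. In each chain, $(u,W^\top v)/\sqrt m$ is within $o_P(1)$ of a pair of unit vectors with inner product $\tau$, as required by (9). Both $\sqrt{V_A}$ and $\sqrt{V_B}$ are suprema of norms of projections of $(Y_i)_i/\sqrt N$, so they are Lipschitz in these matrices. Thus, with probability $1-o(1)$, the instance satisfies Assumptions 1 and 2, and (10) holds up to $o(1)$ and the factor $2\lfloor N/2\rfloor/N$.

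For $\tau=1/5$ the better side is $A$, and for $\tau=-1/5$ it is $B$. In both cases the wrong choice costs at least

$$\frac23\cdot\frac{q^L}{225}-o(1).\tag{11}$$

### D.3. From Selectors to Tests

Let $\varphi=1$ if the selector chooses $A$, and $\varphi=-1$ otherwise. Extend the selector arbitrarily to instances that violate Assumption 1. Regard one chain as hidden and the other as public randomness.

A $b$-bit selector is then a $b$-bit test, because each player can simulate all clients of one type.

A selector with $n$ samples per client is an $Nrn$-query test. To see this, put $\rho=(\kappa-1)/(\kappa+1)$. The two input nodes joined by a hidden link can be generated as

$$\sqrt{(\kappa+1)/2}\,\big(\zeta,\ -\rho U_j\zeta+\sqrt{1-\rho^2}\,\zeta'\big),$$

using one query and an independent standard Gaussian $\zeta'$.

The owner of $u$ does not own link 1. For this client, the nodes $j\le0$ form diagonal blocks with no hidden link. The contribution of $u$ to the label is therefore a known multiple of $\langle u,\zeta\rangle$, where $\zeta$ is a fixed linear combination of these nodes, normalized to be standard Gaussian. We obtain this value from one query and draw the nodes from their known conditional law given $\zeta$. The same argument applies to $v$, whose owner does not own link $L$.

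### D.4. Completing the Proofs

**Theorems 1–3.** Choose $L$ as follows.

- For Theorem 1, take $L=k-1$. Then $n^{L+2}/d^{L+1}\to0$.
- For Theorem 2, take $L=k$. Then $b^{L+1}/d^L$ tends to zero polynomially in $d$.
- For Theorem 3, take $L=0$ and $\kappa=1$. All covariances equal $I$, and $n^2/d\to0$.

In each case, Lemma 4 gives $\Gamma_{m-1}=o(1)$. Move the parameters of the two chains from $-1/5$ to $1/5$, one chain at a time. By Lemma 2, $\mathbb E\varphi$ changes by at most

$$2\cdot\frac25\cdot\frac54\,(1+o(1))=1+o(1).$$

The probabilities of choosing $B$ at $\tau=1/5$ and of choosing $A$ at $\tau=-1/5$ therefore sum to at least $1/2-o(1)$. One of them is at least $1/4-o(1)$. By (11), the worst-case expected regret is at least $q^L/1350-o(1)$. ∎

**Corollary 1.** For the upper bound, clip the polynomial estimator to $[0,1]$ and use Lemma 1 and (5). The case $k=1$ is trivial.

For the lower bound, take the instance with $N=2$, $r=1$, $L=k-1$ and scalar labels $y_i=g_i^\top\Sigma_i^{-1}x_i$. Combine independent samples into $x=(x_1+x_2)/\sqrt2$ and $y=(y_1+y_2)/\sqrt2$. This Gaussian pair has input covariance $(\Sigma_1+\Sigma_2)/2$ and explained variance $F(1,1)/2=V_0+2\gamma\tau/9+o_P(1)$.

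Comparing an estimate with $V_0$ is a test of the kind just analyzed. For one of $\tau=\pm1/5$, it errs with probability at least $1/4-o(1)$. On that event the estimation error is at least $q^L/225-o_P(1)$. ∎

**Corollary 2.** The protocol of Appendix B.3 gives the upper bound.

For the lower bound, draw one chain from $\mathbb P_{\pm1/5}$ and let the owners normalize $u$ and $v$. The sign of an estimate accurate to $1/6$ distinguishes the two laws, with each error probability at most $1/3+o(1)$.

If $b\le m^{L/(L+1)}/\log^4m$, then $\Gamma_{m-1}=o(1)$ by Lemma 4. Lemma 2 then bounds the change in $\mathbb E\varphi$ by $1/2+o(1)$. The two error probabilities sum to at least $3/4-o(1)$, a contradiction. ∎
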